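# Switched Stability of Rank One Matrix Segments and Polytopes via Positive Real Functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how far a test for Schur stability of a matrix segment or polytope can be strengthened to a test for stability under switching. Let $r$ be the largest spectral radius in the family. For two real matrices with rank one difference, every product of length $k$ has spectral radius at most $r^k$ times that of the same product of two fixed $2\times2$ matrices. In each dimension $n\ge2$, a single pair attains equality for all products. This gives the sharp bound $(1+\sqrt2)r$ for the joint spectral radius of such pairs and a sharp stability threshold for every dwell time. For real polytopes with rank one uncertainty, the best constant valid for all dimensions and all numbers of vertices lies in $(2.425,\,2.5]$. If the convex weights in such a polytope change by at most $\delta$ per step, the worst growth rate is $(1+\Theta(\delta^{1/3}))r$ as $\delta\to0$. For rank two differences no such bounds exist, already in dimension three.

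**Keywords:** Matrix segment · Schur stability · Matrix polytope · Joint spectral radius · Dwell time

## 1 Introduction

A real square matrix $A$ is Schur stable when its spectral radius $\rho(A)$ is less than $1$. For a polytope $\mathcal A=\mathrm{co}\{A_1,\dots,A_N\}\subset\mathbb R^{n\times n}$ put
$$
r(\mathcal A)=\max_{A\in\mathcal A}\rho(A),\qquad
\hat\rho(\mathcal A)=\lim_{k\to\infty}\ \max_{M_1,\dots,M_k\in\mathcal A}\|M_k\cdots M_1\|^{1/k}.
$$
Robust Schur stability means $r(\mathcal A)<1$. The joint spectral radius $\hat\rho(\mathcal A)$ is less than $1$ exactly when
$$
x_k=M_kx_{k-1},\qquad M_k\in\mathcal A, \tag{1}
$$
is exponentially stable under arbitrary switching [1].

Yılmaz [2] gave a bialternate product test for robust Schur stability of a segment and extended it to polytopes with
$$
A_i=B_0+bc_i^T,\qquad b,c_i\in\mathbb R^n,\quad b\neq0. \tag{2}
$$
We call these polytopes and their transposes *rank one polytopes*. Applied to the matrices $A_i/\gamma$, the test decides whether $r(\mathcal A)<\gamma$. Switched systems and common quadratic Lyapunov functions (CQLF) are among the motivations of [2], and we ask how much the test can say about them.

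Stability of all constant systems does not imply stability of (1), even for a second order system with one scalar gain [3]. For nonnegative matrices, $\hat\rho\le Nr$ [4]. The CQLF problem for pairs is studied in [5]. The classical theorems on slow variation involve the dimension and the norms of the matrices [6, 7]. In continuous time, the estimate in [7] for the excess growth at variation rate $\delta$ has order $\delta^{1/(n+1)}$.

The closest earlier work is that of Dasgupta, Chockalingam, Anderson and Fu [8]. For stable matrix polytopes whose characteristic polynomials form a polytope, they construct parameter-dependent Lyapunov matrices. They deduce sufficient conditions for time-varying stability, of the kind introduced by Freedman and Zames [9]. We start from the same two ideas, a common positive real multiplier [10] and a Lyapunov form that is affine in the parameters. The additional step is a comparison of the forms at different vertices, which loses nothing for segments.

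Our aim is to find the worst growth of (1) allowed by a given value of $r(\mathcal A)$. Section 2 determines it for two matrices with rank one difference, separately for every periodic switching sequence, and shows that it is unbounded for rank two. Section 3 treats rank one polytopes. The growth rates obtained do not depend on $n$, $N$ or the norms of the matrices.

Throughout, $\|\cdot\|$ is the Euclidean norm or its operator norm. The letter $K$ denotes constants that may depend on $\mathcal A$, but not on the product considered or its length. We give proofs for the form (2). The transposed form follows by reversing finite products and, for a CQLF, inverting its matrix.

## 2 Products of two matrices with rank one difference

In the first four lemmas, $\mathcal A$ has the form (2) with arbitrary $N$, and $r(\mathcal A)<1$. For $A=B_0+bc^T\in\mathcal A$ define
$$
q_A(w)=\det(I-wA)=\det(I-wB_0)-w\,c^T\operatorname{adj}(I-wB_0)\,b. \tag{3}
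$$
This polynomial is affine in $A$ and has no zeros in $|w|\le1$. The first lemma is a version of the multiplier theorem of [10]. We include its short proof.

**Lemma 2.1.** *There is an entire function $\varphi$ without zeros, with real Taylor coefficients and $\varphi(0)=1$, such that $f_A=q_A/\varphi$ has positive real part on $|w|=1$ for all $A\in\mathcal A$.*

*Proof.* On the closed disk let $\theta_i=\operatorname{Im}\log q_{A_i}$, where $\log q_{A_i}(0)=0$. The ratio $q_{A_i}/q_{A_j}$ is never a negative number, since otherwise a convex combination of the two polynomials would vanish. The continuous function $\theta_i-\theta_j$ is zero at the origin and avoids $\pm\pi$, so $|\theta_i-\theta_j|<\pi$.

The function
$$
m(t)=\tfrac12\Big(\max_i\theta_i(e^{\mathrm it})+\min_i\theta_i(e^{\mathrm it})\Big)
$$
is continuous, odd and $2\pi$-periodic, and $|\theta_i(e^{\mathrm it})-m(t)|<\pi/2$. By Fejér's theorem, these strict inequalities persist when $m$ is replaced by a suitable real sine polynomial $\sum_{j\ge1} m_j\sin jt$. The function $\varphi(w)=\exp\sum_{j\ge1} m_jw^j$ then works at the vertices, and hence on $\mathcal A$. ∎

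On the circle $\zeta=e^{\mathrm it}$ put $d\mu_A=\operatorname{Re}f_A(e^{\mathrm it})\,dt/2\pi$. This is a probability measure, invariant under conjugation and affine in $A$. Writing $f_A=1+\sum_{j\ge1}f_{A,j}w^j$, we have
$$
f_{A,j}=2\int\zeta^j\,d\mu_A=2\int\cos jt\,d\mu_A . \tag{4}
$$
Let $X$ be the space of real polynomials $\xi=\sum_{j\ge1}\xi_j\zeta^j$. Define norms and linear maps on $X$ by
$$
\|\xi\|_A^2=\int|\xi|^2d\mu_A,\qquad T_A\xi=\zeta\Big(\xi-2\int\xi\,d\mu_A\Big).
$$

**Lemma 2.2.** *For $A,A'\in\mathcal A$ and $\xi\in X$,*
$$
\|T_A\xi\|_A=\|\xi\|_A,\qquad \|T_A\xi\|_{A'}\le\|\xi\|_{A'}+2\|\xi\|_A .
$$

*Proof.* The number $a=\int\xi\,d\mu_A$ is real and $|a|\le\|\xi\|_A$. Since $|\zeta|=1$, we get $\|T_A\xi\|_A^2=\|\xi\|_A^2-4a^2+4a^2$. The triangle inequality in $L^2(\mu_{A'})$ gives $\|T_A\xi\|_{A'}\le\|\xi\|_{A'}+2|a|$. ∎

The next two lemmas transfer these estimates to the matrices. No controllability is assumed.

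**Lemma 2.3.** *There is a linear map $\Pi:X\to\mathbb R^n$ such that, for all $A\in\mathcal A$ and $\xi\in X$,*
$$
\Pi\zeta=b,\qquad A\Pi=\Pi T_A,\qquad \|\Pi\xi\|\le K\|\xi\|_A .
$$

*Proof.* Consider the entire vector function
$$
\beta(w)=\frac{w\operatorname{adj}(I-wB_0)\,b}{\varphi(w)}=\sum_{j\ge1}\beta_jw^j .
$$
By (3),
$$
(I-wA)\beta(w)=wf_A(w)\,b. \tag{5}
$$
Thus $\beta_1=b$ and $A\beta_j=\beta_{j+1}-f_{A,j}\beta_1$. By (4), $T_A\zeta^j=\zeta^{j+1}-f_{A,j}\zeta$. Hence the map defined by $\Pi\zeta^j=\beta_j$ has the first two properties.

By compactness, $\operatorname{Re}f_A\ge\varepsilon>0$ on the circle for all $A\in\mathcal A$. The Cauchy–Schwarz inequality and Parseval's identity give
$$
\|\Pi\xi\|^2\le\Big(\sum_j\|\beta_j\|^2\Big)\sum_j\xi_j^2\le\varepsilon^{-1}\Big(\sum_j\|\beta_j\|^2\Big)\|\xi\|_A^2 . \tag{6}
$$
The series converges because $\beta$ is entire. ∎

**Lemma 2.4.** *For all $M_1,\dots,M_k\in\mathcal A$,*
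$$
\|M_k\cdots M_1\|\le K\max_{0\le j\le k}\|M_k\cdots M_{j+1}b\|,
$$
*where the empty product is $I$.*

*Proof.* Write $M_j=A_1+bg_j^T$, where the vectors $g_j$ lie in a fixed bounded set. Telescoping gives
$$
M_k\cdots M_1=A_1^k+\sum_{j=1}^kM_k\cdots M_{j+1}b\,g_j^TA_1^{j-1}.
$$
The claim follows because $\sum_j\|A_1^j\|<\infty$ and the maximum is at least $\|b\|>0$. ∎

We can now prove the main result of this section. Put
$$
L_1=\begin{bmatrix}1&0\\2&1\end{bmatrix},\qquad L_2=\begin{bmatrix}1&2\\0&1\end{bmatrix}.
$$

**Theorem 2.5.** *Let $A_1,A_2\in\mathbb R^{n\times n}$ satisfy $\operatorname{rank}(A_1-A_2)=1$, and let $r=\max_{0\le\alpha\le1}\rho(\alpha A_1+(1-\alpha)A_2)$. For all $k\geq1$ and $i_1,\dots,i_k\in\{1,2\}$,*
$$
\rho(A_{i_k}\cdots A_{i_1})\le r^k\rho(L_{i_k}\cdots L_{i_1}). \tag{7}
$$
*For every $\gamma>r$ there is also a constant $K_\gamma$ such that*
$$
\|A_{i_k}\cdots A_{i_1}\|\le K_\gamma\,\gamma^k\|L_{i_k}\cdots L_{i_1}\|. \tag{8}
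$$
*For each $n\ge2$ and $r>0$, one such pair gives equality in (7) for all sequences simultaneously.*

*Proof.* After dividing the matrices by $\gamma$, it suffices to prove (8) with $r<1=\gamma$. Let $v(\xi)=(\|\xi\|_{A_1},\|\xi\|_{A_2})^T$. Lemma 2.2 says that, entrywise,
$$
v(T_{A_i}\xi)\le L_iv(\xi)\qquad(i=1,2). \tag{9}
$$
Also $v(\zeta)=\mathbf 1=(1,1)^T$. The matrices $L_i$ are nonnegative and $L_i\mathbf 1\ge\mathbf 1$. Therefore Lemma 2.3 gives
$$
\|A_{i_k}\cdots A_{i_{j+1}}b\|\le K\|L_{i_k}\cdots L_{i_{j+1}}\mathbf 1\|\le K\|L_{i_k}\cdots L_{i_1}\mathbf 1\|.
$$
Lemma 2.4 now yields (8). To obtain (7), apply (8) to the powers of a fixed product, use Gelfand's formula, and let $\gamma\downarrow r$.

For equality, consider the pair $L_1,-L_2$. Its difference has all entries equal to $2$, so it has rank one. The matrix
$$
C(\alpha)=\alpha L_1-(1-\alpha)L_2=\begin{bmatrix}2\alpha-1&2\alpha-2\\2\alpha&2\alpha-1\end{bmatrix} \tag{10}
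$$
has determinant $1$ and trace in $[-2,2]$. Hence $\rho(C(\alpha))=1$ on $[0,1]$. Signs do not affect the spectral radius of a product, so $A_1=rL_1$, $A_2=-rL_2$ gives equality in (7). For $n>2$, append a zero diagonal block. ∎

A switching signal has *dwell time* $\tau$ if consecutive switches are at least $\tau$ steps apart. Define
$$
r_\tau=\big(\tau+\sqrt{\tau^2+1}\big)^{-1/\tau}\qquad(\tau=1,2,\dots).
$$

**Corollary 2.6.** *Let $A_1,A_2$ and $r$ be as in Theorem 2.5.*

*i) The joint spectral radius of the pair is at most $(1+\sqrt2)r$.*

*ii) If $r<r_\tau$, then switching between $A_1$ and $A_2$ is exponentially stable, uniformly over all signals with dwell time $\tau$.*

*For every $n\ge2$, the constant in i) is attained, and the conclusion of ii) fails for some pair with $r=r_\tau$.*

*Proof.* We have $\|L_i^t\|=t+\sqrt{t^2+1}=\exp(\operatorname{arsinh}t)$. Part i) follows from (8) and the case $t=1$.

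Since $\operatorname{arsinh}(t)/t$ decreases, $\|L_i^t\|\le r_\tau^{-t}$ for $t\ge\tau$. Split a product into maximal blocks of equal factors. Only the first and last blocks can be shorter than $\tau$, and short blocks contribute a bounded factor. For $r<\gamma<r_\tau$, (8) bounds the product by a constant times $(\gamma/r_\tau)^k$. This proves ii).

Since $L_2=L_1^T$, we have $\rho(L_1^\tau L_2^\tau)=\|L_1^\tau\|^2$. The extremal pair therefore satisfies $\rho(A_1^\tau A_2^\tau)=(r/r_\tau)^{2\tau}$, which proves both sharpness claims. ∎

Thus the rank one test of [2], applied to $A_1/r_\tau$ and $A_2/r_\tau$, certifies stability with dwell time $\tau$, and no larger radius can replace $r_\tau$. For instance, $r_1=\sqrt2-1$, $r_{10}\approx0.741$ and $r_{100}\approx0.948$.

**Example 2.7 (rank two).** We use a classical space of nilpotent matrices (see [11]):
$$
Z(\alpha)=\begin{bmatrix}0&\alpha&0\\1-\alpha&0&\alpha\\0&\alpha-1&0\end{bmatrix}.
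$$
Fix $0<s<1$, and let $A(\alpha)=sI+\kappa Z(\alpha)$ with $\kappa>0$. The endpoints $A_1=A(1)$ and $A_2=A(0)$ have a difference of rank two. Each $Z(\alpha)$ has characteristic polynomial $z^3$, so $r=s$ for every $\kappa$. However, as $\kappa\to\infty$,
$$
\kappa^{-2}A_1A_2\to\operatorname{diag}(1,-1,0),\qquad
\kappa^{-4}A_1^\tau A_2^\tau\to-\binom\tau2^2s^{2\tau-4}\operatorname{diag}(1,0,0)\quad(\tau\ge2).
$$
Hence $\rho(A_1^\tau A_2^\tau)\to\infty$ for each fixed $\tau$.

Slow variation does not help either. The second row of $Z(\delta)Z(0)$ is $(0,-\delta,0)$, so $\rho(A(\delta)A(0))\to\infty$ for each fixed $\delta\in(0,1]$.

A rank two matrix is a difference of two rank one matrices. The example therefore also shows that the common vector $b$ in (2) cannot be replaced by vectors $b_i$.

## 3 Switched stability of a rank one matrix polytope

Robust stability of a rank one polytope is decided by the segments joining its vertices [2]. Stability under switching is not, as Example 3.3 will show. Nevertheless, the constant of Corollary 2.6 increases by less than four percent. We first need a scalar inequality.

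**Lemma 3.1.** *For $-1\le u\le1$ write*
$$
\frac{(1-w^2)^2}{1-2uw+w^2}=1+\sum_{j\ge1}h_j(u)w^j .
$$
*Then $\sum_{j\ge1}|h_j(u)|(2/5)^j\le1$.*

*Proof.* Since $h_j(-u)=(-1)^jh_j(u)$, we may take $u=\cos t\in[0,1]$. The generating function equals
$$
1+2uw+w^2-\frac{4(1-u^2)w^2}{1-2uw+w^2}.
$$
Hence $h_1=2u$, $h_2=4u^2-3$ and $h_j=-4\sin t\,\sin((j-1)t)$ for $j\ge3$. For $j\ge6$ we use $|h_j|\le4(1-u^2/2)$, and note that $4\sum_{j\ge6}(2/5)^j<0.028$. The sum in the lemma is then at most
$$
\begin{aligned}
G(u)={}&0.8u+0.16\,|4u^2-3|+0.028(1-u^2/2)\\
&+(1-u^2)\big(0.512u+0.1024\,|4u^2-1|+0.16384\,u\,|2u^2-1|\big).
\end{aligned}
$$
On each of four intervals $G$ is a polynomial. The table lists its exact coefficients, together with rounded values of that polynomial and its derivative at one point $u_0$.

| Interval | Coefficients of $1,u,\dots,u^5$ | $u_0$ | $G(u_0)$ | $G'(u_0)$ |
|---|---|---|---|---|
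| $[0,\frac12]$ | $0.6104,\ 1.47584,\ -1.166,\ -1.00352,\ 0.4096,\ 0.32768$ | $0.45$ | $0.9698$ | $0.033$ |
| $[\frac12,\frac{\sqrt2}2]$ | $0.4056,\ 1.47584,\ -0.142,\ -1.00352,\ -0.4096,\ 0.32768$ | $0.62$ | $0.9964$ | $-0.006$ |
| $[\frac{\sqrt2}2,\frac{\sqrt3}2]$ | $0.4056,\ 1.14816,\ -0.142,\ -0.02048,\ -0.4096,\ -0.32768$ | $0.71$ | $0.9787$ | $-0.087$ |
| $[\frac{\sqrt3}2,1]$ | $-0.5544,\ 1.14816,\ 1.138,\ -0.02048,\ -0.4096,\ -0.32768$ | $1$ | $0.9740$ | $0.086$ |

Each polynomial has negative second derivative on its interval, so it lies below its tangent at $u_0$. Each tangent stays below $0.998$ on the corresponding interval. ∎

**Theorem 3.2.** *Every real rank one polytope satisfies*
$$
r(\mathcal A)\le\hat\rho(\mathcal A)\le\tfrac52\,r(\mathcal A).
$$
*The constant $5/2$ cannot be replaced by $2.425$, even for $n=6$ and $N=4$.*

*Proof.* The first inequality follows by taking constant sequences. For the second, by homogeneity it suffices to show that $r(\mathcal A)<1$ implies $\hat\rho(\mathcal A)\le5/2$. By (4), for $|w|<1$,
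$$
(1-w^2)f_A(w)=\int\frac{(1-w^2)^2}{1-2w\cos t+w^2}\,d\mu_A=:1+\sum_{j\ge1}h_{A,j}w^j .
$$
Lemma 3.1 gives
$$
\sum_{j\ge1}|h_{A,j}|(2/5)^j\le1\qquad(A\in\mathcal A). \tag{11}
$$
Write $(1-w^2)\beta(w)=\sum_{j\ge1}\eta_jw^j$. Multiplying (5) by $1-w^2$ shows that $\eta_1=b$ and $A\eta_j=\eta_{j+1}-h_{A,j}\eta_1$. By induction on $k$,
$$
M_k\cdots M_1b=\sum_{j=1}^{k+1}d_{k+1-j}\,\eta_j,\qquad\text{where}\quad d_0=1,\quad d_k=-\sum_{j=1}^kh_{M_k,j}\,d_{k-j}.
$$
A second induction, using (11), gives $|d_k|\le(5/2)^k$. Since $\sum_j\|\eta_j\|<\infty$, we obtain $\|M_k\cdots M_1b\|\le K(5/2)^k$. Lemma 2.4 completes the upper bound. The last assertion is proved in the following example. ∎

**Example 3.3.** Put $R(x)=1+\frac{14}{25}x+x^2$ and consider the four polynomials
$$
q_{\pm1}(w)=(1\pm w)^2R(w^2),\qquad q_{\pm3/5}(w)=(1-w^2)^2\big(1\pm\tfrac65w+w^2\big).
$$
To $q=1+a_1w+\dots+a_6w^6$ associate the companion matrix with first row $(-a_1,\dots,-a_6)$ and ones on the subdiagonal. It satisfies $\det(I-wA)=q(w)$. The four matrices differ only in their first rows, so they generate a rank one polytope $\mathcal A$.

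For $u=\cos t\in\{\pm1,\pm\frac35\}$,
$$
\frac{q_u(w)}{(1-w^2)R(w^2)}=\frac{1-w^2}{1-2uw+w^2}
=\frac12\left(\frac{1+e^{\mathrm it}w}{1-e^{\mathrm it}w}+\frac{1+e^{-\mathrm it}w}{1-e^{-\mathrm it}w}\right).
$$
This function has positive real part in $|w|<1$. Thus no convex combination of the $q_u$ vanishes there, and $r(\mathcal A)\le1$. All determinants equal $1$, so $r(\mathcal A)=1$.

Choose $s\in(0,0.17)$ with
$$
(1-s)^3R(-s)=\tfrac{12}5\,s(1+s)R(s). \tag{12}
$$
Such an $s$ exists: the left side is larger at $0$, while at $0.17$ the two sides are $0.5338\ldots$ and $0.5366\ldots$. Define, for $m\in\mathbb Z$,
$$
y_{2m}=(-1)^ms^{-m},\qquad y_{2m+1}=as^{-m},\qquad a=\frac{6(1+s)}{5(1-s)^2}.
$$
If $q(w)=E(w^2)+wO(w^2)$, then $y_k+\sum_{j=1}^6a_jy_{k-j}$ equals
$$
\begin{cases}
s^{-m}\big((-1)^mE(-s)+as\,O(s)\big),&k=2m,\\
s^{-m}\big(aE(s)+(-1)^mO(-s)\big),&k=2m+1.
\end{cases}
$$
For $q_{\pm1}$ we have $E(x)=(1+x)R(x)$ and $O(x)=\pm2R(x)$. By (12), one choice of sign makes the first expression zero. For $q_{\pm3/5}$ we have $E(x)=(1-x)^2(1+x)$ and $O(x)=\pm\frac65(1-x)^2$. By the definition of $a$, one choice of sign makes the second expression zero.

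Therefore $x_k=(y_k,\dots,y_{k-5})^T$ solves (1) for a sequence of vertices of period four, and $x_{k+4}=s^{-2}x_k\ne0$. It follows that
$$
\hat\rho(\mathcal A)\ge s^{-1/2}>0.17^{-1/2}>2.425>1+\sqrt2 .
$$
By Corollary 2.6, every pair of vertices of $\mathcal A/2.42$ is stable under arbitrary switching, although the four vertices together are not.

The same lemmas also produce common quadratic Lyapunov functions.

**Theorem 3.4.** *Let $\mathcal A$ be a real rank one polytope. Suppose that $r(\mathcal A)<1/3$, or that $N=2$ and $r(\mathcal A)<\sqrt2-1$. Then there is $P\succ0$ with $A^TPA\prec P$ for all $A\in\mathcal A$. For $N=2$ and each $n\geq2$, the radius $\sqrt2-1$ is optimal.*

*Proof.* Let $\gamma=3$ in the first case and $\gamma=1+\sqrt2$ in the second. By scaling and convexity, it suffices to prove the following: if $r(\mathcal A)<1$ and $\gamma'>\gamma$, then all $A_i$ have norm less than $\gamma'$ with respect to some inner product.

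We first find a positive definite quadratic form $V$ on $X$ with
$$
V(T_{A_i}\xi)\le\gamma^2V(\xi),\qquad\|\Pi\xi\|^2\le KV(\xi). \tag{13}
$$
In the second case, take $V(\xi)=\|v(\xi)\|^2$ and use (9). In the first case, take $V(\xi)=\sum_j3^j\xi_j^2$. The Cauchy–Schwarz inequality gives $(\sum_j|\xi_j|)^2\le V(\xi)/2$, so
$$
V(T_A\xi)=3V(\xi)+12\Big(\int\xi\,d\mu_A\Big)^2\le9V(\xi).
$$
In both cases, the second inequality in (13) follows from (6).

On the common invariant subspace $Y=\Pi X$, the quotient form $\inf\{V(\xi):\Pi\xi=y\}$ is quadratic. By (13), it is positive definite and each $A_i|_Y$ has norm at most $\gamma$ with respect to it.

Since $b\in Y$, all $A_i$ induce the same Schur stable map on $\mathbb R^n/Y$. This map is a contraction for some inner product. In a basis adapted to $Y$ the matrices are block triangular, and rescaling the second block of coordinates makes their off-diagonal blocks arbitrarily small. This gives the required inner product.

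Optimality follows from Corollary 2.6, since a CQLF implies $\hat\rho<1$. ∎

Finally, we consider sequences that switch rarely or move slowly through the polytope.

**Theorem 3.5.** *Let $\mathcal A$ be a real rank one polytope and $r=r(\mathcal A)$.*

*i) For $M_1,\dots,M_m\in\mathcal A$ and positive integers $t_1,\dots,t_m$,*
$$
\rho(M_m^{t_m}\cdots M_1^{t_1})\le\prod_{j=1}^m(1+2t_j)\,r^{t_j}.
$$

*ii) Let $M_k=\sum_i\alpha_i(k)A_i$ be convex combinations with $\frac12\sum_i|\alpha_i(k+1)-\alpha_i(k)|\le\delta$ for all $k$, where $0<\delta\le\frac12$. Then*
$$
\limsup_{k\to\infty}\|M_k\cdots M_1\|^{1/k}\le(1+2\delta^{1/3})\,r .
$$

*Already for $n=N=2$, the factors $1+2t_j$ cannot be replaced by $2t_j$, and the order $\delta^{1/3}$ cannot be improved.*

*Proof.* By scaling, it suffices to assume $r<1$ and prove the bounds with $r$ replaced by $1$. Put $\|\xi\|_*=\max_i\|\xi\|_{A_i}$. Since $\|\xi\|_A^2$ is affine in $A$, we have $\|\xi\|_A\le\|\xi\|_*$ on $\mathcal A$.

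i) The map $T_A$ preserves $\|\cdot\|_A$. Applying Lemma 2.2 $t$ times therefore gives $\|T_A^t\xi\|_*\le(1+2t)\|\xi\|_*$. By Lemmas 2.3 and 2.4,
$$
\|M_m^{t_m}\cdots M_1^{t_1}\|\le K\prod_j(1+2t_j).
$$
Applying this to the powers of the product removes $K$.

ii) Let $\varepsilon=\delta^{1/3}$ and $W_k(\xi)=\max\{\|\xi\|_{M_k},\,\varepsilon\|\xi\|_*\}$. For $\xi'=T_{M_k}\xi$, Lemma 2.2 gives
$$
\varepsilon\|\xi'\|_*\le\varepsilon\|\xi\|_*+2\varepsilon\|\xi\|_{M_k}\le(1+2\varepsilon)W_k(\xi).
$$
The positive increments of the weights sum to at most $\delta$. Hence
$$
\|\xi'\|_{M_{k+1}}^2\le\|\xi'\|_{M_k}^2+\delta\|\xi'\|_*^2\le\big(1+\varepsilon(1+2\varepsilon)^2\big)W_k(\xi)^2 .
$$
The last coefficient is at most $(1+2\varepsilon)^2$, because $4\varepsilon^2\le3$. Thus $W_{k+1}(\xi')\le(1+2\varepsilon)W_k(\xi)$. Since $W_k(\zeta)=1$ for every $k$, Lemmas 2.3 and 2.4 give $\|M_k\cdots M_1\|\le K(1+2\varepsilon)^k$.

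The pair $L_1,-L_2$ has $r=1$, and $\rho(L_1^tL_2^t)=(t+\sqrt{t^2+1})^2>(2t)^2$. This proves the first sharpness claim. The next example proves the second. ∎

**Example 3.6.** We use classical parametric resonance. For sufficiently small $\kappa\in(0,1)$, the Mathieu equation
$$
y''+Q(t)y=0,\qquad Q(t)=\pi^2(1+\kappa\cos2\pi t),
$$
lies in its first instability region [12, §§28.6, 28.17]. That is, its monodromy matrix over $[0,1]$ has spectral radius $\lambda>1$. Fix such a $\kappa$.

For small $\delta$, put $m=\lceil\pi\delta^{-1/3}\rceil$ and $h=1/m$. On the segment (10), which has $r=1$, take the $m$-periodic sequence
$$
\alpha(k)=1-\tfrac14h^2Q(kh)\in[0,1].
$$
Then $|\alpha(k+1)-\alpha(k)|\le\pi^3h^3\le\delta$. With $D=\operatorname{diag}(h/2,1)$,
$$
D^{-1}C(\alpha(k))D=I+h\begin{bmatrix}0&-Q(kh)\\1&0\end{bmatrix}+O(h^2),
$$
uniformly in $k$. By the convergence of Euler's method, the product of these matrices over one period tends to the monodromy matrix as $\delta\to0$. Its spectral radius is therefore at least $\sqrt\lambda$ for all small $\delta$. The growth rate per step is at least
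$$
\lambda^{1/(2m)}\ge1+\frac{\log\lambda}{2m}\ge1+c\,\delta^{1/3},
$$
where $c>0$ does not depend on $\delta$.

## 4 Conclusion

For real pairs with rank one difference, we have determined exactly how much the Schur stability test for the segment implies about spectral radii of products. Up to scaling, the pair $L_1,-L_2$ is a worst case for every product in every dimension $n\ge2$. This gives the optimal radius $r_\tau$ for dwell time $\tau$, and the optimal radius $\sqrt2-1$ for both arbitrary switching and a CQLF. For rank two differences and $n\ge3$, no positive radius suffices.

For real rank one polytopes, the radius $2/5$ certifies stability under arbitrary switching and the radius $1/3$ certifies a CQLF. The worst relative excess growth under slow variation has order $\delta^{1/3}$. We have not determined the optimal radii for polytopes. The best constant in Theorem 3.2 lies in $(2.425,\,2.5]$, so it is strictly larger than the constant for segments.
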